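# Optimal Approximation Guarantees for Relevance Pursuit in Robust Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relevance pursuit makes a Gaussian process robust to outliers by assigning extra noise variance to $r$ data points, chosen to increase the marginal likelihood. Its known approximation guarantee requires a diagonally dominant covariance matrix, labels of small norm and bounded variances, and never reaches $1-1/e$. We remove all three assumptions and determine the best possible guarantee. For every kernel and every label vector, one batch of matching pursuit gains at least $r\,\Psi_\kappa(\mathrm{OPT}/r)$, where $\kappa$ is a leave-$r$-out condition number and $\Psi_\kappa$ is an explicit convex function. Under the Small-Set Expansion Hypothesis, improving this curve at any point is NP-hard. The approximation factor tends to $1$ on dense designs, where diagonal dominance fails. We also strengthen the guarantee for the original sequential algorithm.

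## 1 Introduction

Gaussian process (GP) regression is sensitive to corrupted labels, because its Gaussian likelihood has to account for every observation. Ament et al. [1] address this by giving each observation its own additional variance $\rho_j\ge0$. They maximize the marginal likelihood greedily over sparse $\rho$, a procedure they call relevance pursuit.

Their main theorem states that $r$ steps of orthogonal matching pursuit (OMP) obtain a fraction $1-e^{-m/M}$ of the best $r$-sparse likelihood gain. Here $m$ and $M$ are convexity and smoothness constants in the variables $s_j=\rho_j/([K_0]_{jj}+\rho_j)$, and $K_0$ is the base covariance. The theorem has three restrictions.

- $K_0$ must be $\delta$-diagonally dominant with $\delta<(5-\sqrt{17})/4\approx0.22$. This excludes strongly correlated observations.
- Its label condition implies $\|y\|^2\le\lambda_{\min}(K_0)/(4\delta)$. This excludes large outliers.
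- It needs a cap $s_j\le s_{\max}<1$, and its factor is below $\min\{1-1/e,\,(1-s_{\max})^2\}$.

We replace convexity and smoothness by a pair of separable bounds that hold for all data. Our contributions are the following.

1. We prove a guarantee for every kernel, every label vector and unbounded variances (Theorem 5). For twice the log-likelihood gain, it implies
$$\mathrm{gain}\ \ge\ \Big(\frac2\kappa-1\Big)\mathrm{OPT}\qquad\text{and}\qquad \mathrm{gain}\ \ge\ \frac{1-\varepsilon}{\kappa}\,\mathrm{OPT}-r\log\frac1\varepsilon .$$
2. We show that the whole curve behind these bounds is optimal among polynomial-time algorithms, assuming the Small-Set Expansion Hypothesis and P $\ne$ NP (Theorem 6).
3. We analyze sequential OMP and relevance pursuit in the same generality (Theorem 8). Their factor tends to $1$ as $\kappa\to1$, and it exceeds $1-e^{-m/M}$ whenever the theorem of [1] applies (Corollary 9).
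4. We obtain the factor $1-o(1)$ for standard kernels on fine grids (Corollary 10). For noisy labels and $r\ll n$, we obtain the factor $(1-\varepsilon)/\kappa$ for every $\kappa$, with no additive loss (Corollary 11).

## 2 Preliminaries

### 2.1 Gaussian Processes with Robust Variances

Let $y\in\mathbb R^n$ and $K_0=k(X,X)+\sigma^2I\succ0$. As in the analysis of [1], the kernel and $\sigma$ are fixed. For $\rho\in[0,\infty)^n$, let $D_\rho=\operatorname{diag}(\rho)$, and let $\mathcal L(\rho)$ be the log density of $\mathcal N(0,K_0+D_\rho)$ at $y$. Define
$$G(\rho)=2\big(\mathcal L(\rho)-\mathcal L(0)\big),\qquad F(T)=\max_{\operatorname{supp}\rho\subseteq T}G(\rho),\qquad \mathrm{OPT}_r=\max_{|T|\le r}F(T).$$
The maxima exist because $G(\rho)\to-\infty$ as $\|\rho\|\to\infty$.

### 2.2 Noise Floor and Scores

A *noise floor* is a positive diagonal matrix $A=\operatorname{diag}(a)\preceq K_0$. The default is $A=\sigma^2I$. The *score* of index $j$ is the scaled derivative
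$$g_j(\rho)=a_j\,\partial_jG(\rho)=a_j\big([Qy]_j^2-Q_{jj}\big)\ \ge -1,\qquad Q=(K_0+D_\rho)^{-1}.$$

**Definition 1 (Leave-Out Condition Number).** For $T\subseteq[n]$, let $\Sigma_T=([K_0^{-1}]_{TT})^{-1}$ be the covariance of $y_T$ given the other labels. Let $\kappa(T)$ be the least $\kappa\ge1$ with $\Sigma_T\preceq\kappa A_{TT}$, and let $\kappa_r=\max_{|T|\le r}\kappa(T)$.

We always have $A_{TT}\preceq\Sigma_T\preceq[K_0]_{TT}$. For the default floor this gives $\kappa_r\le1+r\max_jk(x_j,x_j)/\sigma^2$, whatever $n$ is. Moreover, $\kappa(T)$ is close to $1$ when the remaining data predict the latent function on $T$ accurately relative to the noise.

## 3 Related Work

**Marginal likelihood selection.** The closest work is [1]. It builds on sparse Bayesian learning, including the coordinate updates of Tipping and Faul [17] and their connection to stepwise regression [2]. Wipf and Nagarajan [19] bound the log-determinant by a tangent to obtain a descent method. Timans et al. [16] extend such methods to joint feature and noise variances, with guarantees of monotonicity or stationarity. Our bounds are also tangent, but they are two-sided and fully separable, which permits comparison with the global optimum.

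**Greedy subset selection.** The factor in [1] comes from Elenberg et al. [7], who extend the weak submodularity analysis of Das and Kempe [6]. For least squares, Das and Kempe also bound one-shot selection by a ratio of sparse eigenvalues. Our slope $1/\kappa$ for large outliers is the analogue of that bound.

The recursion we use for multiple rounds is that of [12], in the batch form of [8, 15]. Factors that tend to $1$ for sequential greedy are known under elementwise curvature assumptions [3, 11]. These do not suit our objective, since down-weighting a large outlier can switch another point's gain on or off even when $\kappa$ is close to $1$.

**Hardness.** Small-set expansion [13, 14] has been used for lower bounds on restricted isometry certification [10], sparse PCA [5] and sparse least squares [9]. We follow this line of work in encoding a non-expanding set as a sparse approximate eigenvector.

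## 4 Relevance Pursuit with Gradient Scores

Call $\rho$ *stationary on* $S$ if it is supported in $S$ and $g_j(\rho)(x-\rho_j)\le0$ for all $j\in S$ and $x\ge0$. Every maximizer on $S$ is stationary.

> **Algorithm 1.** Input: a schedule $(b_1,\dots,b_L)$ of positive integers with sum $r\le n$. Start from $S=\emptyset$ and $\rho=0$. In round $i$:
> 1. Let $B$ consist of the $b_i$ indices outside $S$ with the largest scores $g_j=g_j(\rho)$.
> 2. Add $B$ to $S$, and set $\rho_j=a_j[g_j]_+$ for all $j\in B$.
> 3. Replace $\rho$ by a stationary point on $S$ whose gain is at least as large.

With the unit schedule $(1,\dots,1)$, exact maximization in step 3 and $A\propto\operatorname{diag}(K_0)$, this is OMP in the $s$-parameterization of [1]. We rank by signed derivatives because variances cannot be negative. Ranking by absolute value gains nothing on $K_0=I$, $y=(0,\sqrt{3/2})$, $r=1$.

For the unit schedule we also allow the *exact-gain rule*, which replaces steps 1 and 2 by the best update of a single coordinate outside $S$. This is the forward relevance pursuit algorithm of [1].

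We write $\hat\rho$ for the vector produced by steps 1 and 2 with the one-batch schedule $(r)$. It costs one matrix inversion and requires no knowledge of $\kappa$.

## 5 Theoretical Analysis

We first enclose the likelihood between two separable functions, and then compare these functions one coordinate at a time. Proofs are in Appendix B.

The substitution $(K_0,y,\rho)\mapsto(A^{-1/2}K_0A^{-1/2},A^{-1/2}y,A^{-1}\rho)$ preserves gains, scores and $\kappa(T)$. We therefore take $A=I$ in this section and its proofs.

### 5.1 Separable Envelopes

**Lemma 2 (Separable Envelopes).** Let $\rho,\rho'\ge0$ be supported in $U$, let $\kappa\ge\kappa(U)$, and put
$$\Lambda_x(j)=\Big(g_j(\rho)+\frac1{1+\rho_j}\Big)\frac{(\rho'_j-\rho_j)(x+\rho_j)}{x+\rho'_j}-\log\frac{1+\rho'_j}{1+\rho_j}.$$
Then
$$\sum_{j\in U}\Lambda_1(j)\ \le\ G(\rho')-G(\rho)\ \le\ \sum_{j\in U}\Lambda_\kappa(j).$$

The labels enter only through the scores, so no bound on $\|y\|$ is needed. When $\rho_j=0$ we have $\Lambda_x(j)=h_x(g_j,\rho_j')$, where
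$$h_x(g,z)=\frac{(1+g)z}{1+z/x}-\log(1+z).$$
Define the nonnegative, nondecreasing functions
$$\psi_\kappa(g)=\max_{z\ge0}h_\kappa(g,z),\qquad \phi(g)=\psi_1(g)=h_1(g,[g]_+)=[g]_+-\log(1+[g]_+).$$

### 5.2 The Approximation Curve

**Definition 3 (Approximation Curve).** Let $\lambda=1/\kappa$. For $0\le\gamma<\lambda$ and $u\ge0$, set
$$c_\kappa(\gamma)=\sup_{z\ge0}\Big[\log\frac{1+\lambda z}{1+(\lambda-\gamma)z}-\gamma\log(1+z)\Big],\qquad \Psi_\kappa(u)=\sup_{0\le\gamma<\lambda}\big[\gamma u-c_\kappa(\gamma)\big].$$

The function $\Psi_\kappa$ is convex, nonnegative and nondecreasing. It maps the maximum of the upper envelope exactly to the maximum of the lower one.

**Lemma 4 (Shape of the Curve).** For every $\kappa\ge1$:

(a) $\Psi_\kappa(\psi_\kappa(g))=\phi(g)$ for all $g\ge-1$.

(b) $\Psi_\kappa(u)\ge(2/\kappa-1)u$, and $\Psi_\kappa(u)\ge(1-\varepsilon)u/\kappa-\log(1/\varepsilon)$ for all $\varepsilon\in(0,1)$.

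(c) $\inf_{u>0}\Psi_\kappa(u)/u=[2/\kappa-1]_+$ and $\lim_{u\to\infty}\Psi_\kappa(u)/u=1/\kappa$.

**Theorem 5 (Approximation Guarantee).** Let $K_0\succ0$, $y\in\mathbb R^n$ and $1\le r\le n$ be arbitrary. For every $T$ with $|T|\le r$ and every $\kappa\ge\kappa(T)$,
$$G(\hat\rho)\ \ge\ r\,\Psi_\kappa\big(F(T)/r\big).$$
In particular, for $\kappa\ge\kappa_r$ and $\varepsilon\in(0,1)$,
$$G(\hat\rho)\ \ge\ r\,\Psi_\kappa\Big(\frac{\mathrm{OPT}_r}r\Big)\ \ge\ \max\Big\{\Big(\frac2\kappa-1\Big)\mathrm{OPT}_r,\ \ \frac{1-\varepsilon}\kappa\,\mathrm{OPT}_r-r\log\frac1\varepsilon\Big\}.\tag{1}$$

The next result matches this curve everywhere. The hypothesis it uses is stated in Appendix A.

**Theorem 6 (Optimality of the Curve).** Assume the Small-Set Expansion Hypothesis. Fix a rational $\kappa>1$ and $u,\varepsilon>0$ with $\Psi_\kappa(u)+\varepsilon<u$. On rational instances with $I\preceq K_0\preceq\kappa I$, it is NP-hard to distinguish
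$$\mathrm{OPT}_r\ge ru\qquad\text{from}\qquad \mathrm{OPT}_r\le r\big(\Psi_\kappa(u)+\varepsilon\big).$$

These instances are GP problems with kernel matrix $K_0-I$, noise variance $1$ and $\kappa_r\le\kappa$. An algorithm that beat $\Psi_\kappa(u)$ by a constant on all instances with $\mathrm{OPT}_r\ge ru$ would separate the two cases for small $\varepsilon$. By Lemma 4(c), neither the factor $2/\kappa-1$ for $\kappa\le2$ nor the limiting slope $1/\kappa$ can be raised. For $\kappa\ge2$, an additive loss is unavoidable in the worst case.

### 5.3 Arbitrary Schedules

Later rounds start from a nonzero $\rho$, where the envelopes give the following bound.

**Lemma 7 (Gap at a Stationary Point).** Let $\rho$ be stationary on $S$, let $T\subseteq[n]$, and let $\kappa\ge\kappa(S\cup T)$. Put $\omega_\kappa=0$ if $\kappa\le2$ and $\omega_\kappa=\log\kappa$ otherwise. Then
$$F(T)-G(\rho)\ \le\ \sum_{j\in T\setminus S}\psi_\kappa(g_j(\rho))+|T\cap S|\,\psi_\kappa(0)+|S|\,\omega_\kappa .$$

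**Theorem 8 (Sequential Guarantee).** Let $K_0\succ0$ and $y$ be arbitrary, and let $\kappa\ge\kappa_{2r}$. Let $\rho$ be the output of Algorithm 1 with any schedule, or with the unit schedule and the exact-gain rule.

(a) For every $\varepsilon\in(0,1)$, $\ G(\rho)\ge\big(1-e^{-(1-\varepsilon)/\kappa}\big)\mathrm{OPT}_r-r\big(\log(1/\varepsilon)+1/e\big)$.

(b) If $\gamma=2/\kappa-1>0$, then $G(\rho)\ge(1-e^{-\gamma})\,\mathrm{OPT}_r$.

(c) If in addition the schedule is the unit schedule, then $G(\rho)\ge(1-4\sqrt{1-\gamma})\,\mathrm{OPT}_r$.

Theorems 5 and 8 also hold when the algorithm and the optimum are both restricted to a box $\rho_j\le Ra_j$ (Appendix B.6). This covers the capped problem of [1].

## 6 Consequences for GP Regression

We begin with the setting of the earlier theorem.

**Corollary 9 (Diagonal Dominance).** Suppose $\sum_{i\ne j}|[K_0]_{ij}|\le\delta[K_0]_{jj}$ for all $j$, with $\delta<1/3$. Take $A=(1-\delta)\operatorname{diag}(K_0)$ and $\gamma=(1-3\delta)/(1+\delta)$. For all labels, one batch achieves the factor $\gamma$. Sequential OMP and relevance pursuit achieve
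$$\max\{1-e^{-\gamma},\ 1-4\sqrt{1-\gamma}\}.$$
Whenever the hypotheses of the theorem in [1] hold, $\gamma>m/M$.

At $\delta=0.2$, for example, the earlier factor is below $0.1$ for any labels and any cap, while $\gamma=1/3$.

For the remaining results take $A=\sigma^2I$. Let $H=k(X,X)K_0^{-1}$ be the GP smoother matrix and $H_{\max}=\max_jH_{jj}$ the largest leverage.

**Corollary 10 (Dense Designs).** For all $y$ and $|T|\le r$, we have $G(\hat\rho)\ge(1-2\|H_{TT}\|)F(T)$. Consequently:

(a) $G(\hat\rho)\ge(1-2rH_{\max})\,\mathrm{OPT}_r$.

(b) Suppose the inputs form a regular grid in $[0,1]^d$, and $k(x,x)+k(x',x')-2k(x,x')\le C\|x-x'\|^2$. Then $H_{\max}=O(n^{-2/(d+2)})$, so the factor in (a) is $1-o(1)$ for $r=o(n^{2/(d+2)})$.

(c) Suppose $T$ contains each index independently with probability $p$. With probability at least $1-1/n$, for all $y$ and all $r\ge|T|$,
$$G(\hat\rho)\ge\big(1-2\max\{e^2p,\ 2H_{\max}\log n\}\big)F(T).$$

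Part (b) covers the Matérn-5/2 and squared exponential kernels. Part (c) allows a constant fraction of outliers with arbitrary values, and compares with an oracle that knows their positions.

Finally, ordinary observation noise removes the additive term in (1), however large $\kappa$ is.

**Corollary 11 (Noisy Labels).** For all $\kappa\ge1$ and $\varepsilon\in(0,1)$ there is $q>0$ with the following property. Let $y=\mu+\xi$ with $\mu\in\mathbb R^n$ fixed and arbitrary. Let the $\xi_j$ be independent $\mathcal N(0,\sigma^2)$ on a fixed set of at least $n/2$ indices, and zero elsewhere. If $\kappa_r\le\kappa$ and $1\le r\le qn$, then with probability at least $1-e^{-2qn}$,
$$G(\hat\rho)\ge\frac{1-\varepsilon}{\kappa}\,\mathrm{OPT}_r .$$

Here $\mu$ can contain any latent function and any corruptions chosen independently of the inlier noise.

## 7 Conclusion and Future Work

**Contributions.** The approximation guarantee for relevance pursuit needs no diagonal dominance, no bound on the labels and no cap on the variances. One closed-form batch attains the curve $\Psi_\kappa$, which is conditionally optimal at every point.

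**Limitations.** Theorem 6 rests on an unproved hypothesis and ranges over all kernel matrices, so particular kernels may admit better algorithms. We do not claim that the constants in Theorem 8 are tight, and we analyze the exact-gain rule only for unit steps. The constant $q$ in Corollary 11 is very small. All results concern the likelihood at fixed hyper-parameters.

**Extensions.** Natural next questions are the exact curve of the sequential algorithm and guarantees under joint fitting of the length scales.

## References

[1] S. Ament, E. Santorella, D. Eriksson, B. Letham, M. Balandat, E. Bakshy. Robust Gaussian processes via relevance pursuit. NeurIPS, 2024. arXiv:2410.24222.

[2] S. Ament, C. Gomes. Sparse Bayesian learning via stepwise regression. ICML, 2021.

[3] A. Bian, J. Buhmann, A. Krause, S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. ICML, 2017.

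[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

[5] S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the approximability of sparse PCA. COLT, 2016.

[6] A. Das, D. Kempe. Submodular meets spectral. ICML, 2011. arXiv:1102.3975.

[7] E. Elenberg, R. Khanna, A. Dimakis, S. Negahban. Restricted strong convexity implies weak submodularity. *Ann. Statist.*, 2018.

[8] J. Jagalur-Mohan, Y. Marzouk. Batch greedy maximization of non-submodular functions. *JMLR*, 2021.

[9] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[10] A. Natarajan, Y. Wu. Computational complexity of certifying restricted isometry property. APPROX, 2014.

[11] R.-M. Neagu, S. Pemmaraju, B. Adhikari. Unified weakly modular function guarantees. arXiv:2612.22912, 2026.

[12] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.

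[13] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC, 2010.

[14] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC, 2012.

[15] S. Sakaue. On maximization of weakly modular functions. AISTATS, 2020.

[16] A. Timans, T. Möllenhoff, C. Naesseth, M. E. Khan, E. Nalisnick. Joint model and data sparsification via the marginal likelihood. ICML, 2026. arXiv:2605.29908.

[17] M. Tipping, A. Faul. Fast marginal likelihood maximisation for sparse Bayesian models. AISTATS, 2003.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[19] D. Wipf, S. Nagarajan. A new view of automatic relevance determination. NeurIPS, 2007.

## A Additional Background

**Small-Set Expansion Hypothesis [13, 14].** For every $\eta>0$ there is $\nu>0$ for which the following is NP-hard. Given a regular graph on $N$ vertices with normalized adjacency matrix $W$, and $b=\nu N$, distinguish:

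- YES: some set $S$ of size $b$ has $\mathbf 1_S^\top W\mathbf 1_S\ge(1-\eta)b$.
- NO: every set $S$ of size $b$ has $\mathbf 1_S^\top W\mathbf 1_S\le\eta b$.

**Matrix Chernoff bound [18].** Let $Y_j$ be independent $n\times n$ matrices with $0\preceq Y_j\preceq RI$ and $\sum_j\mathbb EY_j\preceq pI$. Then $\Pr(\|\sum_jY_j\|\ge s)\le n(ep/s)^{s/R}$ for $s\ge ep$.

**Gaussian concentration [4].** If $Y$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}Y\le1$ and $\Pr(Y\le\mathbb EY-s)\le e^{-s^2/2}$ for $s\ge0$.

## B Proofs

Throughout, $\lambda=1/\kappa$.

### B.1 Proof of Lemma 2

Factor the likelihood as $p(y_{U^c})\,p(y_U\mid y_{U^c})$. Variances supported in $U$ change neither the first factor nor the conditional mean, and the conditional covariance is $\Sigma_U+D_\rho$. We may therefore work on $U$ alone, with conditionally centered labels $\tilde y$ and with $I\preceq\Sigma_U\preceq\kappa I$.

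Put $C=\Sigma_U+D_\rho$, $Q=C^{-1}$, $\alpha=Q\tilde y$ and $E=D_{\rho'}-D_\rho$. For $Y\succeq I+D_\rho$ we have $Y+E\succ0$, so we can define
$$N(Y)=E-E(Y+E)^{-1}E .$$
The map $N$ is nondecreasing in the semidefinite order, whatever the signs in $E$. Substituting $Y=(Y+E)-E$ verifies that
$$N(Y)=Y\big(Y^{-1}-(Y+E)^{-1}\big)Y=(I+EY^{-1})^{-1}E .$$
Hence
$$G(\rho')-G(\rho)=\alpha^\top N(C)\alpha-\log\det(I+EQ).\tag{2}$$

Let $Z=(I+D_\rho)^{-1}-Q\succeq0$ and $Q_t=Q+tZ$ for $t\in[0,1]$. Then
$$I+D_\rho\preceq Q_t^{-1}\preceq C\preceq\kappa I+D_\rho .$$
Also $\frac{d}{dt}\log\det(I+EQ_t)=\operatorname{tr}(N(Q_t^{-1})Z)$. Integrating in $t$ turns (2) into
$$G(\rho')-G(\rho)=\operatorname{tr}\big(N(C)\alpha\alpha^\top\big)+\int_0^1\operatorname{tr}\big(N(Q_t^{-1})Z\big)\,dt-\sum_{j\in U}\log\frac{1+\rho_j'}{1+\rho_j}.$$

Both $\alpha\alpha^\top$ and $Z$ are positive semidefinite. Replacing every argument of $N$ by $xI+D_\rho$ therefore gives a lower bound for $x=1$ and an upper bound for $x=\kappa$. The matrix $N(xI+D_\rho)$ is diagonal, with entries $(\rho_j'-\rho_j)(x+\rho_j)/(x+\rho_j')$. Finally, $\alpha_j^2+Z_{jj}=g_j(\rho)+1/(1+\rho_j)$. ∎

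### B.2 Proof of Lemma 4

Let $\chi_\gamma(z)$ be the bracket defining $c_\kappa(\gamma)$. Then $\chi_\gamma(0)=0$, so $c_\kappa\ge0$, and
$$\chi_\gamma'(z)=\frac{\gamma}{(1+\lambda z)(1+(\lambda-\gamma)z)}-\frac\gamma{1+z}.$$
For $\gamma,z>0$, this derivative has the sign of the decreasing function
$$z\mapsto 1-2\lambda+\gamma-\lambda(\lambda-\gamma)z.\tag{3}$$

**(a)** Given $z\ge0$ and $0\le\gamma<\lambda$, let $z'=\gamma z/(1+(\lambda-\gamma)z)\in[0,z]$. Then
$$1+z'=\frac{1+\lambda z}{1+(\lambda-\gamma)z},\qquad\frac{z'}{1+z'}=\frac{\gamma z}{1+\lambda z}.$$
The terms containing $g$ thus cancel in the identity
$$\gamma h_\kappa(g,z)-h_1(g,z')=\chi_\gamma(z).\tag{4}$$
Taking $z$ to maximize $h_\kappa(g,\cdot)$ gives
$$\gamma\psi_\kappa(g)\le\phi(g)+c_\kappa(\gamma).\tag{5}$$
So $\Psi_\kappa(\psi_\kappa(g))\le\phi(g)$.

The reverse inequality is trivial for $g\le0$. For $\kappa=1$, (3) gives $c_1\equiv0$, so $\Psi_1(u)=u$.

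Now let $g>0$ and $\kappa>1$. By continuity, choose $z>0$ with $(1+\lambda z)^2/(1+z)=1+g$, and set
$$\gamma=\lambda-\frac{1-\lambda}{1+\lambda z}=\frac{g(1+z)}{z(1+\lambda z)}\in(0,\lambda).$$
Then $1+(\lambda-\gamma)z=(1+z)/(1+\lambda z)$. It follows that $z'=g$ and $\chi_\gamma'(z)=0$. By (3), $\chi_\gamma(z)=c_\kappa(\gamma)$. Now (4) yields $\gamma\psi_\kappa(g)-c_\kappa(\gamma)\ge h_1(g,g)=\phi(g)$.

**(b)** The first bound is immediate for $\kappa=1$ and for $\kappa\ge2$. Otherwise (3) gives $c_\kappa(2\lambda-1)=0$. For the second bound take $\gamma=(1-\varepsilon)\lambda$, so that $\chi_\gamma(z)\le\log\frac{1+\lambda z}{1+\varepsilon\lambda z}\le\log\frac1\varepsilon$.

**(c)** The limit follows from (b) and $\Psi_\kappa(u)\le\lambda u$. The infimum is at least $[2\lambda-1]_+$ by (b). Conversely, fix $\gamma>[2\lambda-1]_+$. For small $g>0$,
$$\psi_\kappa(g)\ge h_\kappa(g,g/\gamma)=\frac{g^2}{2\gamma}\Big(2-\frac{2\lambda-1}{\gamma}\Big)+O(g^3)>\frac{g^2}{2\gamma}\ge\frac{\phi(g)}\gamma .$$
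By (a), $u=\psi_\kappa(g)$ satisfies $\Psi_\kappa(u)<\gamma u$. ∎

### B.3 Proof of Theorem 5

Write $g_j=g_j(0)$ and let $B$ be the selected batch. Lemma 2 at $\rho=0$ gives
$$G(\hat\rho)\ge\sum_{j\in B}\phi(g_j)\qquad\text{and}\qquad F(T)\le\sum_{j\in T}\psi_\kappa(g_j).$$
The function $\phi$ is nonnegative and nondecreasing, and $B$ contains the $r$ largest scores. So for $0\le\gamma<\lambda$, (5) gives
$$G(\hat\rho)\ge\sum_{j\in T}\phi(g_j)\ge\gamma F(T)-r\,c_\kappa(\gamma).$$
Take the supremum over $\gamma$. Lemma 4(b) then gives (1). ∎

### B.4 Proof of Theorem 6

**Parameters.** On $[0,\infty)$, $\psi_\kappa$ is continuous, and by Lemma 4(a) it is strictly increasing and unbounded. Let $g_0\ge0$ be least with $\psi_\kappa(g_0)\ge u$. Either $g_0=0$ or $\psi_\kappa(g_0)=u$, so $\phi(g_0)\le\Psi_\kappa(u)$. Choose $g>g_0$ such that $t=1+g$ is the square of a rational and
$$\psi_\kappa(g)>u,\qquad\phi(g)\le\Psi_\kappa(u)+\varepsilon/2 .$$
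Fix an integer $\ell\ge4\kappa/\varepsilon$. Fix $0<\eta\le\varepsilon/(48t\kappa)$, small enough for the YES case below.

**Construction.** Take a small-set expansion instance $(W,b)$ with parameter $\eta$. We may assume $b\ge2$. With $J_\ell$ the all-ones matrix, put
$$H=(1-\lambda)\,W^2\otimes\frac{J_\ell}{\ell},\qquad K_0=(I-H)^{-1},\qquad y=\kappa\sqrt t\,\mathbf 1,\qquad r=\ell b .$$
This is a rational instance computable in polynomial time. We have $0\preceq H\preceq(1-\lambda)I$, so $I\preceq K_0\preceq\kappa I$. Also $H_{jj}\le1/\ell$ and $K_0^{-1}y=\sqrt t\,\mathbf 1$.

For $\rho\ge0$, let $s_j=\rho_j/(1+\rho_j)$, $v_j=\sqrt{s_j}$ and $V=D_vHD_v$. Then $0\preceq V\preceq(1-\lambda)I$. Since $I+D_\rho K_0^{-1}=(I+D_\rho)(I-D_sH)$, equation (2) based at zero gives
$$G(\rho)=t\,v^\top(I-V)^{-1}v-\sum_j\log(1+\rho_j)-\log\det(I-V).\tag{6}$$

**YES case.** Let $S$ be the non-expanding set and $T=S\times[\ell]$. Cauchy–Schwarz gives $\|W\mathbf 1_S\|^2\ge(1-\eta)^2b$, so $\mathbf 1_T^\top H\mathbf 1_T\ge(1-\lambda)(1-\eta)^2r$.

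Let $z$ maximize $h_\kappa(g,\cdot)$. Then $z>0$, since $\psi_\kappa(g)>0$. Take $\rho=z\mathbf 1_T$ and $\bar s=z/(1+z)$. In (6), use $-\log\det(I-V)\ge0$ and $v^\top(I-V)^{-1}v\ge\|v\|^4/v^\top(I-V)v$. This gives
$$\frac{G(\rho)}r\ge\frac{t\bar s}{1-\bar s(1-\lambda)(1-\eta)^2}-\log(1+z).$$
As $\eta\to0$, the right side tends to $h_\kappa(g,z)=\psi_\kappa(g)>u$. It therefore exceeds $u$ for small $\eta$, independently of the graph.

**NO case.** We first show that $\mathbf 1_U^\top W\mathbf 1_U\le6\eta b$ whenever $|U|\le2b$. If $|U|\le b$, enlarge $U$ to size $b$ and use that $W$ has nonnegative entries. Otherwise, a uniform $b$-subset of $U$ contains any given one or two of its elements with probability at least $\frac{b(b-1)}{2b(2b-1)}\ge\frac16$. Averaging proves the claim.

Next let $|S|\le b$ and $w=W\mathbf 1_S\in[0,1]^N$. Let $S'$ index the $b$ largest entries of $w$. The claim for $S\cup S'$ gives $\sum_{j\in S'}w_j\le6\eta b$. Every other entry is then at most $6\eta$. Since $\|w\|_1\le b$, we obtain
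$$\|W\mathbf 1_S\|^2\le12\eta b .$$

Now let $\rho$ be $r$-sparse, and let $x\in[0,1]^N$ list the averages of $s$ over the blocks $\{i\}\times[\ell]$. Then $\|x\|_1\le b$, so $x$ is a convex combination of indicators of sets of size at most $b$. By convexity,
$$v^\top Vv=s^\top Hs=(1-\lambda)\,\ell\,\|Wx\|^2\le12\eta r .$$
Moreover $(I-V)^{-1}\preceq I+\kappa V$ and $-\log\det(I-V)\le\kappa\operatorname{tr}V\le\kappa r/\ell$. So (6) gives
$$G(\rho)\le\sum_jh_1(g,\rho_j)+12t\kappa\eta r+\frac{\kappa r}\ell\le r\Big(\phi(g)+\frac\varepsilon2\Big)\le r\big(\Psi_\kappa(u)+\varepsilon\big).\qquad∎$$

### B.5 Proofs of Lemma 7 and Theorem 8

**Lemma 7.** Let $\rho'$ attain $F(T)$, and apply the upper bound of Lemma 2 on $S\cup T$. An index in $T\setminus S$ contributes at most $\psi_\kappa(g_j(\rho))$. For $j\in S$, stationarity makes the term containing $g_j$ nonpositive, so we drop it. Two cases remain.

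If $\rho_j'>\rho_j$, then $j\in T\cap S$. The remainder of $\Lambda_\kappa(j)$ is $h_x(0,z)$ with $z=(\rho_j'-\rho_j)/(1+\rho_j)$ and $x=(\kappa+\rho_j)/(1+\rho_j)\le\kappa$. It is at most $\psi_\kappa(0)$.

If $\rho_j'\le\rho_j$, put $w=(1+\rho_j)/(1+\rho_j')\ge1$ and $\beta=(\kappa-1)/(1+\rho_j')\le\kappa-1$. The remainder is
$$\log w-\Big(1-\frac1w\Big)\frac{w+\beta}{1+\beta}.$$
For $\kappa\le2$, the last fraction is at least $(w+1)/2$, so the remainder is at most $\log w-(w-1/w)/2\le0$. In general the fraction is at least $w/\kappa$, so the remainder is at most $\log w-(w-1)/\kappa\le\log\kappa$. ∎

**Theorem 8(a) and (b).** Take $(\gamma,c)=((1-\varepsilon)/\kappa,\log(1/\varepsilon))$ for (a), and $(\gamma,c)=(2/\kappa-1,0)$ for (b). In both cases Lemma 4 gives $\gamma\psi_\kappa\le\phi+c$, and in particular $\gamma\psi_\kappa(0)\le c$.

Let $f_i$ be the gain after round $i$, with $f_0=0$, and let $T$ be an optimal support. With the support $S$ and scores $g_j$ at the start of round $i$, Lemma 7 gives
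$$\sum_{j\in T\setminus S}\phi(g_j)\ \ge\ \gamma(f^*-f_{i-1}),\qquad f^*:=\mathrm{OPT}_r-\frac{r(c+\gamma\omega_\kappa)}\gamma .$$
By the lower bound of Lemma 2, the round gains at least the sum of the $b_i$ largest values $\phi(g_j)$ with $j\notin S$. The same holds for the exact-gain rule, whose update is at least as good as that of steps 1 and 2. This sum is at least $\frac{b_i}r\sum_{j\in T\setminus S}\phi(g_j)$. Hence
$$f^*-f_i\le(1-\gamma b_i/r)(f^*-f_{i-1}).$$
If $f^*\ge0$, iterating gives $f_L\ge(1-e^{-\gamma})f^*$. If $f^*<0$, the same bound holds because $f_L\ge0$.

In (b), $f^*=\mathrm{OPT}_r$. In (a), use $1-e^{-\gamma}\le\gamma$ and $\gamma\omega_\kappa\le(\log\kappa)/\kappa\le1/e$. ∎

**Theorem 8(c).** Put $\eta=1-\gamma$. We may assume $\eta<1/16$. Let $u_j=\psi_\kappa(g_j(0))$ and $u(S)=\sum_{j\in S}u_j$. By Lemmas 2 and 4,
$$\gamma u(S)\le F(S)\le u(S)\qquad\text{for }|S|\le2r.$$
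Let $T$ index the $r$ largest $u_j$, and let $u^*=u(T)\ge\mathrm{OPT}_r$. Let $S_t$ be the support after $t$ steps. Since $\psi_\kappa(0)=\omega_\kappa=0$, Lemma 7 shows that $f_t=F(S_t)$. Thus
$$0\le u(S_t)-f_t\le\eta u^*.\tag{7}$$

*Step 1: unselected weights rarely exceed the observed gains.* For $0\le t<r$, let $\Delta_t=f_{t+1}-f_t$ and $\theta_t=\min_{i\le t}\Delta_i$. Let $U$ be disjoint from $S_t$, with $|U|\le r$. Since $\Delta_t$ is at least $\phi$ of every current score outside $S_t$, Lemma 7 gives
$$|U|\Delta_t\ge\gamma\big(F(S_t\cup U)-f_t\big)\ge\gamma^2u(U)-\gamma\eta\,u(S_t)\ge u(U)-3\eta u^* .$$
Apply this at the time that attains $\theta_t$, to the set $\{j\in U:u_j>\theta_t\}$. We obtain
$$\sum_{j\in U}[u_j-\theta_t]_+\le3\eta u^*.\tag{8}$$
Let $\tau=\theta_{r-1}$ and $\Omega=\sum_{j\in S_r}[\tau-u_j]_+$. Because $|T\setminus S_r|=|S_r\setminus T|$,
$$u^*-u(S_r)=\sum_{j\in T\setminus S_r}(u_j-\tau)+\sum_{j\in S_r\setminus T}(\tau-u_j)\le3\eta u^*+\Omega .$$
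With (7), this gives
$$u^*\le f_r+4\eta u^*+\Omega.\tag{9}$$

*Step 2: few selected indices have small weight.* We claim that for every $\varepsilon\in(0,1)$,
$$\Omega\le\varepsilon u^*+4\eta u^*(1-\varepsilon)/\varepsilon.\tag{10}$$
If $\tau=0$, then $\Omega=0$. Otherwise put $v_i=\tau(1-\varepsilon)^{-i}$. For $i\ge1$, the times with $v_{i-1}\le\theta_t<v_i$ form an interval, since $\theta_t$ is nonincreasing. Let $U_i$ be the set of indices added at those times. The sets $U_i$ partition $S_r$.

Applying (7) at both ends of the interval gives $u(U_i)\ge|U_i|v_{i-1}-\eta u^*$. Applying (8) at its start gives $\sum_{j\in U_i}[u_j-v_i]_+\le3\eta u^*$. Therefore
$$\sum_{j\in U_i}[v_i-u_j]_+=|U_i|v_i-u(U_i)+\sum_{j\in U_i}[u_j-v_i]_+\le\varepsilon v_i|U_i|+4\eta u^* .$$
Since $u_j\ge0$, we have $[\tau-u_j]_+\le(\tau/v_i)[v_i-u_j]_+$. Summing over $i$ and using $r\tau\le f_r\le u^*$ proves (10).

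Together, (9) and (10) give $f_r\ge(1-\varepsilon-4\eta/\varepsilon)u^*$. Take $\varepsilon=2\sqrt\eta$, or let $\varepsilon\to0$ if $\eta=0$. ∎

### B.6 Capped Variances

Under a cap $\rho_j\le R$ in normalized units, clip step 2 of Algorithm 1 at $R$. Define stationarity using $x\in[0,R]$, and take the maxima defining $\phi$ and $\psi_\kappa$ over $[0,R]$. Keep $c_\kappa$ and $\Psi_\kappa$ unchanged.

Inequality (5) still holds, because $z'\le z$ in (4). The function $\phi$ is still nonnegative and nondecreasing, with $\phi(0)=0$. In the proof of Lemma 7 we have $z\le\rho_j'\le R$. Appendices B.3 and B.5 use no other properties of these functions, so they apply unchanged.

### B.7 Proofs of the Corollaries

**Corollary 9.** Diagonal dominance gives
$$(1-\delta)\operatorname{diag}(K_0)\preceq K_0\preceq(1+\delta)\operatorname{diag}(K_0).$$
So $\kappa=(1+\delta)/(1-\delta)$ bounds every $\kappa(T)$, and $2/\kappa-1=\gamma$. Apply Theorems 5 and 8.

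The hypotheses of [1] require $M>1$ and
$$\lambda_{\min}(K_0)(1-\delta)^2\,\frac{2(1+\delta)^{-1}-(1-\delta)^{-2}-m}{4\delta/(1+\delta)}\ge\|y\|^2 .$$
Hence
$$\frac mM<m\le\frac2{1+\delta}-\frac1{(1-\delta)^2}=\gamma-\frac{\delta^2(5-3\delta)}{(1+\delta)(1-\delta)^2}\le\gamma.\qquad∎$$

**Corollary 10.** Since $\sigma^2K_0^{-1}=I-H$, we have $1/\kappa(T)=1-\|H_{TT}\|$. Theorem 5 and Lemma 4(b) give the first claim.

Part (a) follows from $\|H_{TT}\|\le\operatorname{tr}H_{TT}\le rH_{\max}$.

For (b), $\sigma^2H_{jj}$ is the posterior variance of $f(x_j)$. It is at most the mean squared error, under the GP prior, of averaging the $\ell$ nearest labels. That error is at most $\sigma^2/\ell+O((\ell/n)^{2/d})$. Take $\ell=\lceil n^{2/(d+2)}\rceil$.

For (c), let $w_j=H^{1/2}e_j$. Then $\|H_{TT}\|=\|\sum_{j\in T}w_jw_j^\top\|$ and $\|w_j\|^2\le H_{\max}$, and the sum has mean $pH\preceq pI$. The matrix Chernoff bound at $s=\max\{e^2p,2H_{\max}\log n\}$ gives failure probability at most $ne^{-s/H_{\max}}\le1/n$. ∎

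**Corollary 11.** Rescale so that $\sigma=1$. Put $P=K_0^{-1}$ and $\alpha=Py$, so that $\|P\|\le1$ and $\lambda\le P_{jj}\le1$. Choose $\theta>1$ with
$$\phi(\theta^2-1)\ge(2/\varepsilon)\log(2/\varepsilon).$$
Let $p=\Pr(\mathcal N(0,1)\ge\kappa(\theta+1))$ and $q=p/32$.

At a noisy index $j$, the variable $\alpha_j$ is Gaussian with standard deviation at least $P_{jj}\ge\lambda$. Whatever its mean, $\Pr(|\alpha_j|\ge\theta+1)\ge p$.

Let $Y$ be the Euclidean norm of the vector with entries $\min\{[|\alpha_j|-\theta]_+,1\}$. It is a $1$-Lipschitz function of $\xi$, and $\mathbb EY^2\ge np/2=16qn$. Since $qn\ge1$, we get $\mathbb EY\ge\sqrt{16qn-1}\ge3\sqrt{qn}$. Thus $Y^2\ge qn\ge r$ with probability at least $1-e^{-2qn}$.

On this event, at least $r$ indices have $|\alpha_j|>\theta$, and hence $g_j(0)\ge\theta^2-1$. Lemma 2 gives $G(\hat\rho)\ge r(2/\varepsilon)\log(2/\varepsilon)$. Applying (1) with $\varepsilon/2$ now yields
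$$(1+\varepsilon/2)\,G(\hat\rho)\ge(1-\varepsilon/2)\,\lambda\,\mathrm{OPT}_r ,$$
and $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$ completes the proof. ∎
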